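\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\F}{{\mathcal F}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}
\begin{frontmatter}

\title{Exact Velocity Margin for Cooperative Cruise Control of High-speed Trains with Intermittent Faults and Noisy Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how tight the velocity constraint between adjacent trains can be when actuator faults of unknown amplitude are intermittent and the sensors are noisy. The third-order multi-carriage model of Zhang and Chen is used, with unmeasured acceleration and a reference known to all carriages. Each fault follows a known model of constant and sinusoidal modes and switches at most $K$ times per time window. Position and velocity measurements have bounded errors of unrestricted rate, the velocity error being at most $\delta$. The carriages start near their nominal positions, with speed readings within $\bar y\geq3\delta$ of the reference. We prove that the position and velocity constraints can be kept, with an input bounded by some function of the fault amplitude, if and only if the allowed velocity difference exceeds $2\bar y+(8K+2)\delta$. Above this threshold, a decentralized controller achieves a linear input bound. Between $2\bar y+2\delta$ and the threshold, finitely many values excepted, the least input gain for amplitudes up to $\bar F$ is of order $\bar F^{1/k}$ for an explicit integer $k$, with or without the fault model.
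\end{abstract}

\end{frontmatter}

\section{Introduction}

High-speed trains (HSTs) can share a line at short headways only if the distance and the relative velocity of adjacent trains stay in safe ranges at all times; see \cite{wu2023} for a survey. Actuator faults make this hard, because neither their size nor their timing is known in advance.

A solution for a third-order multi-carriage model was proposed in \cite{zhang2022}. Its observer uses the structural information that faults are constant or sinusoidal, and its controller uses barrier functions to constrain both the position and the velocity differences. No bound on the fault amplitude is assumed. The theorems of that paper concern exact measurements and faults that never switch, whereas the faults in its example and simulation are turned on and off. We ask how far a guarantee for faults of every amplitude extends to switching faults and inexact sensors, and what the structural information is then worth.

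Related work can be grouped by the difficulty that it addresses. Disturbances of unknown size are handled by funnel control and prescribed performance control; see \cite{ilchmann2002,bechlioulis2008,berger2023survey}. An internal model was added in \cite{berger2023internal} to obtain asymptotic tracking. Measurement noise was admitted in \cite{ilchmann1994}, without a prescribed transient bound, and in \cite{ilchmann2009}, for noise with bounded derivative.

The size of the input was studied in \cite{hopfe2010} and, recently, for platoons in \cite{trakas2026} and for degraded actuators in \cite{dong2026}. These works relate a given input limit to a given range of uncertainty. They do not ask that one controller use little input for small faults and remain safe for arbitrarily large ones.

On the side of limitations, it is known from \cite{freeman1995} that small sensor errors can destroy a global guarantee. Exact worst-case errors of causal differentiators were found in \cite{seeber2023} from pairs of indistinguishable signals. Their differentiator adapts its window to the smallest noise level compatible with the data. We borrow this idea with the roles of signal and noise exchanged; it is also related to the bandwidth selection of \cite{lepskii1990} and the unfalsified control of \cite{safonov1997}. We know of no earlier result that determines the constraint margin consumed by a fault switching.

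Let $\sigma$ be the allowed velocity difference, $\delta$ the speedometer error, and $\bar y\geq 3\delta$ the tolerance on the initial speed readings. Define the normalized margin
\begin{align}
\lambda=\frac{\sigma-2\bar y-2\delta}{4\delta}. \label{eq_lambda}
\end{align}
Under the assumptions of Section~\ref{sec_problem}, with at most $K$ switchings per carriage and time window, this paper makes three contributions.

\begin{itemize}
\item[1.] If $\lambda\leq2K$, no causal controller, even a centralized one, keeps the constraints with an input bounded by a function of the fault amplitude. The proof uses a chain of $2K+1$ fault scenarios that share one measurement record.

\item[2.] If $\lambda>2K$, an explicit decentralized controller keeps both constraints with an input bounded linearly in the amplitude. The tracking errors tend to zero if the switchings stop and the noise dies out. Thus each switching costs a carriage exactly $4\delta$ of velocity margin.

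\item[3.] If $0<\lambda<2K$ is not an integer, the least input gain for amplitudes up to $\bar F$ is of order $\bar F^{1/\lceil\lambda\rceil}$. The same order holds for faults with no structure at all. The fault model therefore removes the growth of the gain above the threshold, and leaves its order unchanged at these margins below it.
\end{itemize}

Section~\ref{sec_problem} sets up the model and the objectives. Section~\ref{sec_lower} proves the lower bounds. Sections~\ref{sec_observer} and~\ref{sec_controller} construct the matching observer and controller. Section~\ref{sec_example} evaluates the bounds, and Section~\ref{sec_conclusion} closes the paper.

\section{Problem Formulation and Preliminaries}\label{sec_problem}

\subsection{Modeling}

There are $N\geq2$ trains, and train $i$ has $M_i\geq1$ carriages. We write $\nu=(i,j)$ for its $j$-th carriage. As in \cite{zhang2022},
\begin{align}
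\dot x_\nu&=v_\nu,\quad m_\nu\dot v_\nu=\tau_\nu-B_\nu-m_\nu R(v_\nu),\nonumber\\
\dot\tau_\nu&=-r_\nu\tau_\nu+\varpi_\nu+E_\nu f_\nu. \label{eq_plant}
\end{align}
Here $m_\nu,r_\nu>0$, $\tau_\nu$ is the traction force, $\varpi_\nu$ the command, $f_\nu$ the fault, and $R(v)=c_0+c_1v+c_2v^2$ the resistance.

The reference satisfies $\dot x_0=v_0$, $\dot v_0=w_0$, $\dot w_0=u_0$ with bounded $v_0,w_0,u_0$. It is known to every carriage. The nominal position $x_\nu^*$ is $x_0$ minus a constant, such that adjacent carriages are $d_p$ apart and each head carriage is $d_s$ behind the preceding tail carriage (behind $x_0$ for $i=1$). The tracking errors are
\begin{align*}
p_\nu=x_\nu-x^*_\nu,\quad e_\nu=v_\nu-v_0 .
\end{align*}
The coupler force is $B_\nu=\sum_{\nu'}[a(p_\nu-p_{\nu'})+b(e_\nu-e_{\nu'})]$, summed over the carriages coupled to $\nu$.

A fault $f=(f_\nu)$ is bounded and measurable, and vanishes for $t<0$. Its \emph{amplitude} is $F=\max_\nu\sup_t|f_\nu(t)|$. The class of all faults is $\F_\infty$. Fix $T>0$ and an integer $K\geq1$. The class $\F_K$ consists of the right-continuous faults that satisfy
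\begin{align}
\dot f_\nu=S_\nu f_\nu \label{eq_fault}
\end{align}
except at \emph{switching instants}, where $f_\nu$ may jump to any value. Each carriage has at most $K$ such instants in any closed interval of length $T$. This is a dwell-time condition in the spirit of \cite{hespanha1999}. We assume that $S_\nu$ is skew-symmetric and $(S_\nu,E_\nu)$ is observable. The subclasses with $F\leq\bar F$ are denoted by $\F_K(\bar F)$ and $\F_\infty(\bar F)$.

\begin{example}
In \cite{zhang2022}, $S_\nu$ has the eigenvalues $0$ and $\pm\mathrm{i}\omega_\nu$, and each of the two modes is turned on once and off once. Such faults belong to $\F_4$. They belong to $\F_1$ if the four instants are more than $T$ apart.
\end{example}

The acceleration is not measured. The available signals are
\begin{align}
y^p_\nu&=p_\nu+n^p_\nu,& |n^p_\nu|&\leq\delta_p,\nonumber\\
y_\nu&=e_\nu+n_\nu,& |n_\nu|&\leq\delta, \label{eq_meas}
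\end{align}
with known $\delta_p,\delta>0$. The noises are locally Lipschitz, with no prescribed Lipschitz constant. The initial conditions satisfy
\begin{align}
|p_\nu(0)|\leq\bar p,\quad |y_\nu(0)|\leq\bar y,\quad |\dot e_\nu(0)|\leq\bar w. \label{eq_initial}
\end{align}

\subsection{Preliminary Manipulation}

Let $\phi_\nu=\tau_\nu/m_\nu-w_0-R(v_0)$ and $C_\nu=E_\nu/m_\nu$. Introduce the input $u_\nu$ by
\begin{align*}
\varpi_\nu=m_\nu[u_\nu+u_0+R'(v_0)w_0+r_\nu(w_0+R(v_0))].
\end{align*}
Thus $u_\nu$ differs from $\varpi_\nu/m_\nu$ by a known bounded signal, and \eqref{eq_plant} becomes
\begin{align}
\dot p_\nu&=e_\nu,\quad \dot e_\nu=\phi_\nu+g_\nu,\nonumber\\
\dot\phi_\nu&=-r_\nu\phi_\nu+u_\nu+C_\nu f_\nu, \label{eq_sys}
\end{align}
where $g_\nu=R(v_0)-R(v_0+e_\nu)-B_\nu/m_\nu$. On each bounded set of errors there is a constant $c_g$ with
\begin{align}
|g_\nu|\leq c_g\max_{\nu'}(|p_{\nu'}|+|e_{\nu'}|). \label{eq_g}
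\end{align}

\subsection{Objectives}

Let $\tilde x_i=p_{(i-1,M_{i-1})}-p_{(i,1)}$ and $\tilde v_i=e_{(i-1,M_{i-1})}-e_{(i,1)}$, where the first terms are zero for $i=1$. The dual constraints of \cite{zhang2022} are
\begin{align}
-\rho_2<\tilde x_i(t)<\rho_1,\quad -\sigma_2<\tilde v_i(t)<\sigma_1 \label{eq_constraints}
\end{align}
for all $i$ and $t\geq0$. Put $\rho=\min\{\rho_1,\rho_2\}$ and $\sigma=\min\{\sigma_1,\sigma_2\}$, and define $\lambda$ by \eqref{eq_lambda}. Throughout, we assume
\begin{align}
\delta_p\leq\bar p<\rho/2,\quad \bar y\geq3\delta,\quad \bar w>0. \label{eq_standing}
\end{align}
The reference and the parameters introduced so far, except $F$ and $\bar F$, are called the \emph{data}.

The lower bounds need a general notion of controller. A \emph{record} $\mathsf y=(y^p_\nu,y_\nu)_\nu$ is a locally Lipschitz function on $[0,\infty)$. A \emph{controller} assigns to each record a lifetime $t_{\mathsf y}\in(0,\infty]$ and a locally bounded measurable input $u$ on $[0,t_{\mathsf y})$. It is causal: if $\mathsf y=\mathsf y'$ on $[0,t]$ and $t<t_{\mathsf y}$, then $t<t_{\mathsf y'}$ and the two inputs agree on $[0,t]$. Finite lifetimes allow for barrier functions and finite escape.

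A \emph{run} on an interval $I\ni0$ is a solution of \eqref{eq_meas}--\eqref{eq_sys} on $I$ whose measurements and input are those of a record with $I\subset[0,t_{\mathsf y})$. The case $I=\{0\}$ is included. For a given class of faults, the requirements are as follows.

\begin{itemize}
\item[\bf R1:] (Safety) Every run satisfies \eqref{eq_constraints} and extends to $[0,\infty)$ with the same fault and noises.

\item[\bf R2:] (Peak bound) There is a nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$ such that every run satisfies $|u_\nu|\leq\gamma(F)$ for all $\nu$, almost everywhere (a.e.).

\item[\bf R3:] (Convergence) If the fault obeys \eqref{eq_fault} from some time on and the noises tend to zero, then $p_\nu,e_\nu\to0$ for all $\nu$.
\end{itemize}

The conclusion of {\bf R3} gives all the limits required in \cite{zhang2022}. Requirement {\bf R2} is weak, since $\gamma$ may grow arbitrarily fast. When it fails, faults below some fixed amplitude call for arbitrarily large inputs.

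Finally, let $\kappa_K(\bar F)$ be the infimum of the gains $\kappa$ for which some controller achieves {\bf R1} and {\bf R2} on $\F_K(\bar F)$ with $\gamma(F)=\kappa(1+F)$. Define $\kappa_\infty(\bar F)$ likewise. Clearly $\kappa_K\leq\kappa_\infty$.

\section{Worst-case Fault Design}\label{sec_lower}

While a record can be explained by a small fault, {\bf R2} forces the input to be small. We construct a record that rises in stages of rapidly decreasing length. In each stage it has an explanation so mild that the permitted input has almost no effect.

Fix an integer $1\leq k\leq2K$, a function $\gamma$ as in {\bf R2}, a time $t_0\geq0$, signs $\varsigma_\nu\in\{0,\pm1\}$, and numbers $\delta'\in(0,\delta)$ and $\eta\in(0,1/2]$. Choose $\bar f_\nu$ with $C_\nu\bar f_\nu=1$, and let $c_*=\max\{1,16\delta\max_\nu|\bar f_\nu|\}$. With $F_0=0$, define for $l=1,\cdots,k$
\begin{align}
F_l&=c_*\eta^{-2}[1+F_{l-1}+\gamma(F_{l-1})],\nonumber\\
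h_l&=\sqrt{c_*/F_l},\quad t_l=t_{l-1}+h_l. \label{eq_levels}
\end{align}
These numbers satisfy
\begin{align}
h_1\leq\eta,\quad h_{l+1}\leq\eta h_l,\quad \gamma(F_{l-1})h_l^2\leq\eta^2, \label{eq_scales}
\end{align}
and hence $t_k-t_{l-1}\leq(1+2\eta)h_l\leq2h_l$.

Let $\theta_l(t)$ equal $0$ before $t_{l-1}$, $(t-t_{l-1})^2/h_l^2$ on the stage $[t_{l-1},t_l]$, and $1$ afterwards. Put $A_1=2\delta'$ and $A_l=4\delta'$ for $l\geq2$. For $j=0,\cdots,k$, let $\mathcal L_j$ be the set of $l\in\{1,\cdots,j\}$ with the same parity as $j$. The fault of \emph{scenario} $j$ is
\begin{align}
f^{[j]}_\nu(t)=\varsigma_\nu\sum_{l\in\mathcal L_j,\ t_{l-1}\leq t}\frac{2A_l}{h_l^2}\,\mathrm{e}^{S_\nu(t-t_{l-1})}\bar f_\nu. \label{eq_scenario}
\end{align}
It has at most $\lceil j/2\rceil\leq K$ switchings per carriage. Since $S_\nu$ is skew-symmetric, \eqref{eq_scales} gives $f^{[j]}\in\F_K(F_j)$. Define also
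\begin{align*}
Z_j=\sum_{l\in\mathcal L_j}A_l\theta_l,\quad Y=-\delta'+2\delta'\sum_{l=1}^k\theta_l .
\end{align*}
We have $Y(t_l)=(2l-1)\delta'$. For $l\leq\min\{j+1,k\}$, the value $Z_j(t_l)$ is $2l\delta'$ if $l=0$ or $l\in\mathcal L_j$, and $(2l-2)\delta'$ otherwise. On stage $l$ the difference $Y-Z_j$ is affine in $\theta_l$. With $t_{k+1}=t_k$, it follows that
\begin{align}
|Y-Z_j|\leq\delta'\ \text{ on }[t_0,t_{j+1}]. \label{eq_consistent}
\end{align}
Table~\ref{tab_chain} shows the case $k=4$.

\begin{table}[t]
\begin{center}
\caption{Record and scenarios for $k=4$, in units of $\delta'$}\label{tab_chain}
\begin{tabular}{lcccccc}
\hline
 & $t_0$ & $t_1$ & $t_2$ & $t_3$ & $t_4$ & Switchings\\
\hline
$Y$ & $-1$ & 1 & 3 & 5 & 7 & \\
$Z_0$ & 0 & 0 & & & & 0\\
$Z_1$ & 0 & 2 & 2 & & & 1\\
$Z_2$ & 0 & 0 & 4 & 4 & & 1\\
$Z_3$ & 0 & 2 & 2 & 6 & 6 & 2\\
$Z_4$ & 0 & 0 & 4 & 4 & 8 & 2\\
\hline
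\end{tabular}
\end{center}
\end{table}

\begin{lem}\label{lem_chain}
Let $Q>0$, and let $\eta$ be sufficiently small in terms of the data, $\delta'$ and $Q$. Suppose a controller achieves {\bf R1} and {\bf R2} on $\F_K(F_k)$ with the function $\gamma$. Consider a fault-free run on $[0,t_0]$ that ends with $|p_\nu|,|e_\nu|,|\phi_\nu|\leq Q$, $n^p_\nu=0$ and $n_\nu=-\varsigma_\nu\delta'$ for all $\nu$. Then it can be continued to a run with fault $f^{[k]}$ such that
\begin{align}
|e_\nu(t_k)-e_\nu(t_0)-2k\varsigma_\nu\delta'|\leq\delta-\delta'\quad\text{for all }\nu. \label{eq_shift}
\end{align}
\end{lem}

\begin{pf}
Continue the record for $t\geq t_0$ by
\begin{align*}
y^p_\nu(t)=p_\nu(t_0),\quad y_\nu(t)=e_\nu(t_0)+\varsigma_\nu Y(t).
\end{align*}
Call this record $\mathsf y$ and its input $u$. By causality, $t_{\mathsf y}>t_0$. Put
\begin{align*}
U(t)=\max_\nu\int_{t_0}^t(t-s)|u_\nu(s)|\,ds,
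\end{align*}
and let $t^*$ be the supremum of the times $t<\min\{t_{\mathsf y},t_k\}$ with $U(t)\leq\eta$.

Apply $u$ and $f^{[j]}$ to \eqref{eq_sys} from the state at $t_0$. With $\Omega_\nu(t)=(1-\mathrm{e}^{-r_\nu t})/r_\nu\in[0,t]$, the solution satisfies
\begin{align*}
e^{[j]}_\nu(t)={}&e_\nu(t_0)+\Omega_\nu(t-t_0)\phi_\nu(t_0)+\int_{t_0}^tg_\nu\,ds\\
&+\int_{t_0}^t\Omega_\nu(t-s)[u_\nu+C_\nu f^{[j]}_\nu]\,ds.
\end{align*}
Consider $t<t^*$, for as long as all position and velocity errors are at most $Q+2k\delta+1$. The terms containing $\phi_\nu$, $g_\nu$ and $u_\nu$ are $O(\eta)$. For $t\geq t_{l-1}$, the $l$-th term of \eqref{eq_scenario} contributes
\begin{align*}
\varsigma_\nu A_l\frac{(t-t_{l-1})^2}{h_l^2}(1+O(\eta))=\varsigma_\nu A_l\theta_l(t)+O(\eta),
\end{align*}
because $t-t_{l-1}\leq(1+2\eta)h_l$. The positions change by $O(\eta)$. None of the implied constants depends on $\gamma$ or on the controller. For small $\eta$, the bound $Q+2k\delta+1$ is therefore never reached, and on $[t_0,t^*)$
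\begin{align}
|e_\nu^{[j]}-e_\nu(t_0)-\varsigma_\nu Z_j|&\leq\delta-\delta',\nonumber\\
|p_\nu^{[j]}-p_\nu(t_0)|&\leq\delta_p. \label{eq_close}
\end{align}

Define the noises of scenario $j$ as the record minus its errors. By \eqref{eq_consistent} and \eqref{eq_close}, they satisfy \eqref{eq_meas} up to any time $t<\min\{t^*,t_{j+1}\}$. After freezing them at $t$, scenario $j$ is a run on $[0,t]$. Applying {\bf R2} to scenario $l-1$ gives $|u_\nu|\leq\gamma(F_{l-1})$ a.e.\ on the part of stage $l$ before $t^*$. Hence, for $t<t^*$ and small $\eta$,
\begin{align*}
U(t)\leq\sum_{l=1}^k2h_l^2\gamma(F_{l-1})\leq2k\eta^2\leq\eta/2.
\end{align*}
As $U$ is continuous, $t^*=\min\{t_{\mathsf y},t_k\}$.

The input is essentially bounded on $[t_0,t^*)$, so the noises of scenario $k$ are Lipschitz up to $t^*$. Freeze them there. By {\bf R1}, this run extends to $[0,\infty)$. Its record agrees with $\mathsf y$ on $[0,t^*]$, so causality gives $t_{\mathsf y}>t^*$. Thus $t^*=t_k$, and \eqref{eq_shift} follows from \eqref{eq_close} and $Z_k(t_k)=2k\delta'$.
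\end{pf}

Pushing two adjacent trains in opposite directions now gives the lower bounds.

\begin{thm}\label{thm_lower}
Consider the system \eqref{eq_meas}--\eqref{eq_sys} under \eqref{eq_standing}.
\begin{itemize}
\item[(i)] If $\lambda<k\leq2K$ for an integer $k\geq1$, then $\kappa_K(\bar F)\geq c\bar F^{1/k}-2$ for all $\bar F$, where $c>0$ depends only on the data.
\item[(ii)] If $\lambda\leq2K$, no controller achieves {\bf R1} and {\bf R2} on $\F_K$.
\end{itemize}
\end{thm}

\begin{pf}
Suppose $\sigma=\sigma_1$; otherwise reverse all signs. Take $\varsigma_{(1,M_1)}=1$, $\varsigma_{(2,1)}=-1$, and $\varsigma_\nu=0$ elsewhere. Consider a fault-free run with the constant noises $n^p_\nu=0$, $n_\nu=-\varsigma_\nu\delta'$, starting from
\begin{align*}
p_\nu(0)=0,\quad e_\nu(0)=\varsigma_\nu(\bar y+\delta'),\quad \dot e_\nu(0)=\varsigma_\nu\bar w.
\end{align*}
This satisfies \eqref{eq_initial}.

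(i) Take $t_0=0$. If a controller achieves {\bf R1} and {\bf R2} on $\F_K(\bar F)$ with $\bar F\geq F_k$, Lemma~\ref{lem_chain} gives a run with
\begin{align}
\tilde v_2(t_k)\geq2\bar y+(4k+2)\delta'-2(\delta-\delta'). \label{eq_violation}
\end{align}
Since $\lambda<k$, this exceeds $\sigma$ for some $\delta'$ that depends only on the data, contradicting {\bf R1}. So $\bar F<F_k$, with $\eta$ depending only on the data. For $\gamma(F)=\kappa(1+F)$, \eqref{eq_levels} gives
\begin{align*}
1+F_l\leq c_*\eta^{-2}(2+\kappa)(1+F_{l-1}).
\end{align*}
Hence $\bar F<[c_*\eta^{-2}(2+\kappa)]^k$, which proves (i).

(ii) Suppose such a controller exists, and take $k=2K$. On the fault-free run, $|u_\nu|\leq\gamma(0)$. By \eqref{eq_sys}, the state and $\ddot e_\nu$ are then bounded on a short initial interval, uniformly in $\delta'$. So there is $t_0>0$, independent of $\delta'$, with $\tilde v_2(t_0)\geq\tilde v_2(0)+\bar wt_0$. Applying Lemma~\ref{lem_chain} at this $t_0$ adds $\bar wt_0$ to the right side of \eqref{eq_violation}. As $\lambda\leq k$, the sum exceeds $\sigma$ for $\delta'$ close to $\delta$. This contradicts {\bf R1}.
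\end{pf}

\begin{remark}
The proof uses at most $K$ switchings in total, in each of two carriages. It applies to every $\delta_p>0$, so an accurate but inexact position sensor does not help. It does rely on the acceleration being unmeasured and on the noise having no prescribed rate bound.
\end{remark}

\section{Observer Design}\label{sec_observer}

Each carriage runs its own observer, and we drop the index $\nu$. The observer has a linear part that estimates the fault and a nonlinear part that estimates its time scale. Throughout this section, $\beta$ is an arbitrary locally Lipschitz auxiliary input with $\beta(0)=0$. The plant input is
\begin{align}
u=\dot\alpha+r\alpha,\quad \alpha=-\hat d-q-\beta, \label{eq_u}
\end{align}
where $\hat d$ and $q$ are generated below. The states $\hat e,\hat d,\hat f,q$ start at zero.

The linear part follows the idea of \cite{zhang2022} of embedding the fault model:
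\begin{align}
\dot{\hat e}&=\alpha+\hat d+L_1(y-\hat e),\nonumber\\
\dot{\hat d}&=-r\hat d+C\hat f+L_2(y-\hat e),\nonumber\\
\dot{\hat f}&=S\hat f+L_3(y-\hat e). \label{eq_observer}
\end{align}
Since $(S,C)$ is observable, $L=\col(L_1,L_2,L_3)$ can be chosen such that
\begin{align*}
H=\begin{bmatrix}-L_1&1&0\\-L_2&-r&C\\-L_3&0&S\end{bmatrix}
\end{align*}
is Hurwitz. We fix $L$ and count it among the data.

The nonlinear part uses the residual $z(t)=y(t)+\int_0^t\beta\,ds$, extended by $z(t)=z(0)$ for $t<0$. For a parameter $\mu_0>0$, it is
\begin{align}
\mu(t)&=\max\Big\{\mu_0,\sup_{0\leq s<s'\leq t}\frac{|z(s')-z(s)|-2\delta}{s'-s}\Big\},\nonumber\\
\dot q(t)&=\frac{z(t)-z(t-h(t))}{h(t)^2},\quad h(t)=\frac{12\delta}{\mu(t)}. \label{eq_mu}
\end{align}
Thus $\mu$ is the least slope, not below $\mu_0$, that explains the residual up to noise. It is continuous and nondecreasing. The state $q$ cancels the drift of the residual.

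To describe the errors, let $d=\phi-\alpha$, so that $\dot d=-rd+Cf$. The vector $\Xi=\col(e-\hat e,d-\hat d,-\hat f)$ satisfies
\begin{align*}
\dot\Xi=H\Xi+\col(0,Cf,0)+\col(g,0,0)-Ln.
\end{align*}
Let $\Xi^f$ be the response to $\col(0,Cf,0)$ from the zero state. Denote its second component by $\psi$, and put
\begin{align*}
\chi=d-\hat d-\psi+g,\quad D=\psi-q,\quad \zeta=z-n.
\end{align*}
Then
\begin{align}
\dot e=D+\chi-\beta,\quad \dot\zeta=D+\chi. \label{eq_error}
\end{align}
For $t<0$ we set $\psi=\chi=q=0$ and $n(t)=n(0)$.

We work on an initial time interval on which
\begin{align}
|p_\nu|\leq\rho/2,\quad |e_\nu|\leq\sigma/2\quad\text{for all }\nu. \label{eq_box}
\end{align}
There $g$, $n$ and $\Xi(0)$ are bounded in terms of the data. As $H$ is Hurwitz, there are constants $G$ and $c_\psi$, depending only on the data, with
\begin{align}
|\chi|\leq G,\quad |\psi|\leq c_\psi F,\quad |\dot\psi|\leq c_\psi F. \label{eq_G}
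\end{align}
Wherever \eqref{eq_fault} holds, the vector $X=\Xi^f+\col(0,0,f)$ satisfies
\begin{align}
\dot X=HX, \label{eq_free}
\end{align}
and its second component is $\psi$. Finally, \eqref{eq_mu} gives, for $s\leq s'\leq t$,
\begin{align}
|z(s')-z(s)|&\leq2\delta+\mu(t)(s'-s), \label{eq_z}\\
|\zeta(s')-\zeta(s)|&\leq4\delta+\mu(t)(s'-s), \label{eq_zeta}\\
|\dot q(s)|&\leq14\delta/h(t)^2\leq\mu(t)^2/(10\delta). \label{eq_dq}
\end{align}

The next theorem says that $\mu$ is never too large, and that it can be too small only just after a switching.

\begin{thm}\label{thm_observer}
Let $0<\epsilon\leq\delta$ and $\mu_0\geq\max\{20G,\epsilon\}$. For every $\beta$, the following hold as long as \eqref{eq_box} does.
\begin{itemize}
\item[(i)] For every $f\in\F_\infty$, a.e.,
\begin{align*}
\mu^2+D^2+|\dot D|+|q|+|\dot q|+|\hat d|+|\dot{\hat d}|\leq c_o(1+F),
\end{align*}
where $c_o$ depends only on the data and $\mu_0$.
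\item[(ii)] If $f\in\F_K$ and the carriage has no switching in $(t-\epsilon/\mu(t),t]$, then
\begin{align*}
|D(t)|\leq c_S\mu(t),\quad |\dot D(t)|\leq c_S\mu(t)^2,
\end{align*}
where $c_S$ depends only on the data and $\epsilon$.
\end{itemize}
\end{thm}

\begin{pf}
(i) Let $P=c_\psi F$ and $\bar D=\max\{\mu_0,30\sqrt{\delta P}\}$. While $|D|\leq\bar D$, \eqref{eq_mu} and \eqref{eq_error} give
\begin{align}
\mu\leq\bar D+G\leq1.05\bar D. \label{eq_mubound}
\end{align}
We have $D(0)=0$. Suppose that $|D|$ first reaches $\bar D$ at time $t$, say $D(t)=\bar D$, and write $\mu(t)=\omega\bar D$. By \eqref{eq_error}, \eqref{eq_G} and \eqref{eq_dq}, every $\ell>0$ satisfies
\begin{align}
\frac{z(t)-z(t-\ell)}{\ell}\geq\bar D-G-\frac{2\delta}{\ell}-\frac\ell2\Big(P+\frac{\mu(t)^2}{10\delta}\Big). \label{eq_quotient}
\end{align}
First take $\ell=12\delta/\bar D$, and bound the left side by \eqref{eq_z}. This yields
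\begin{align*}
\omega+0.6\omega^2\geq1-\tfrac1{20}-\tfrac13-\tfrac1{150}=0.61.
\end{align*}
Hence $0.4\leq\omega\leq1.05$. Next take $\ell=h(t)$. The right side of \eqref{eq_quotient} is at least
\begin{align*}
\bar D\Big(1-\frac1{20}-\frac\omega6-\frac1{150\omega}-0.6\omega\Big)\geq0.1\bar D.
\end{align*}
Therefore $\dot q(t)\geq0.1\bar D/h(t)\geq\bar D^2/(300\delta)>P$. As $\dot q$ is continuous, $D$ is strictly decreasing near $t$. This contradicts the choice of $t$.

So $|D|<\bar D$, and \eqref{eq_mubound} holds throughout. The bounds on $q$, $\dot q$ and $\dot D$ follow from \eqref{eq_G} and \eqref{eq_dq}. Those on $\hat d$ and $\dot{\hat d}$ follow from \eqref{eq_observer}, since $d$ and $\Xi$ are $O(1+F)$.

(ii) We use a Markov-type inequality. Fix a homogeneous scalar linear differential equation with constant coefficients, of order at least three. There is $c_M$ such that every solution $\Psi$ on an interval $[t-\ell,t]$ with $\ell\leq1$ satisfies
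\begin{align}
\ell|\Psi'(t)|+\ell^2|\Psi''(t)|\leq c_M\max_{[t-\ell,t]}|\Psi|. \label{eq_markov}
\end{align}
Indeed, after rescaling to the unit interval, the monic equation has coefficients that are continuous in $\ell\in[0,1]$. The maximum of $|\Psi|$ is then a positive continuous function of $\ell$ and of a unit vector of Cauchy data at the right endpoint. Compactness gives \eqref{eq_markov}.

Now let $\ell=\epsilon/\mu(t)\leq1$ and
\begin{align*}
\Psi(s)&=\int_s^t[\psi(s')-q(t)]\,ds'\\
&=\zeta(t)-\zeta(s)+\int_s^t[q(s')-q(t)-\chi(s')]\,ds'.
\end{align*}
By \eqref{eq_G}, \eqref{eq_zeta} and \eqref{eq_dq}, on $[t-\ell,t]$,
\begin{align*}
|\Psi|\leq4\delta+\epsilon+\epsilon^2/(20\delta)+\epsilon/20\leq6\delta.
\end{align*}
By \eqref{eq_free}, $\Psi$ solves on this interval the equation with characteristic polynomial $s^2\det(sI-H)$. Since $\Psi'(t)=-D(t)$ and $\Psi''(t)=-\dot\psi(t)$, the claim follows from \eqref{eq_markov} and \eqref{eq_dq}.
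\end{pf}

\section{Controller Design}\label{sec_controller}

It remains to choose $\beta$. Let $\sat$ denote saturation to $[-1,1]$. For parameters $0<\epsilon\leq\delta$ and $\Lambda\geq3$, define
\begin{align}
V&=\Lambda\mu,\quad \vartheta=\bar\vartheta\sat(y^p/\epsilon),\quad\bar\vartheta=3\delta+2\epsilon,\nonumber\\
\dot\beta&=\frac{2V}{\epsilon}\Big[V\sat\Big(\frac{y+\vartheta}{\epsilon}\Big)-\beta\Big],\quad\beta(0)=0. \label{eq_beta}
\end{align}
Since $V$ is nondecreasing,
\begin{align}
|\beta|\leq V,\quad|\dot\beta|\leq4V^2/\epsilon. \label{eq_betabound}
\end{align}
The derivative $\dot\alpha$ in \eqref{eq_u} is given by \eqref{eq_observer}, \eqref{eq_mu} and \eqref{eq_beta}, so no measurement is differentiated.

These equations are well posed. For histories $z$ with a common Lipschitz constant $c$, only pairs with $s'-s\geq2\delta/c$ matter in \eqref{eq_mu}. On such histories, $\mu(t)$ and $z(t-h(t))$ are Lipschitz functionals in the supremum norm. Picard iteration gives a unique maximal solution, both for a given record and in closed loop. It continues as long as $\mu$ and the states stay bounded.

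Call an interval \emph{active} if $y+\vartheta\geq\epsilon$ on it. Call it \emph{regular} if, a.e.\ on it,
\begin{align*}
|D|\leq V/4,\quad|\dot D|\leq V^2/(2\epsilon).
\end{align*}

\begin{lem}\label{lem_push}
Let $\mu_0\geq20G$, and suppose \eqref{eq_box} holds up to time $t$. If $[s,t]$ is active, then
\begin{align}
\int_s^t\beta\,ds'\geq V(s)(t-s)-\epsilon. \label{eq_push}
\end{align}
If it is also regular, then
\begin{align}
e(t)-e(s)\leq\epsilon-\mu_0(t-s). \label{eq_regular}
\end{align}
\end{lem}

\begin{pf}
Suppose a function $\Theta$ satisfies $\Theta(s)\leq2V(s)$ and $\dot\Theta\leq-(2V/\epsilon)\Theta$ a.e. Then $\Theta(s')\leq2V(s)\mathrm{e}^{-2V(s)(s'-s)/\epsilon}$, so its integral over $[s,t]$ is at most $\epsilon$.

On an active interval, $\dot\beta=(2V/\epsilon)(V-\beta)$. Hence $\Theta=V(s)-\beta$ has both properties, which gives \eqref{eq_push}.

For \eqref{eq_regular}, let $s<t$ and take $\Theta=D-\beta+G+\mu_0\geq\dot e+\mu_0$. As $G+\mu_0\leq V/2$, we have $\Theta(s)\leq2V(s)$ and $V-\beta\geq\Theta+V/4$. Thus
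\begin{align*}
\dot\Theta\leq\frac{V^2}{2\epsilon}-\frac{2V}{\epsilon}\Big(\Theta+\frac V4\Big)=-\frac{2V}{\epsilon}\Theta,
\end{align*}
and \eqref{eq_regular} follows by integration.
\end{pf}

Two tunings of the same controller match the two parts of Theorem~\ref{thm_lower}.

\begin{thm}\label{thm_upper}
Consider the system \eqref{eq_meas}--\eqref{eq_sys} under \eqref{eq_standing}, with the controller \eqref{eq_u}, \eqref{eq_observer}, \eqref{eq_mu}, \eqref{eq_beta}.
\begin{itemize}
\item[(i)] If $\lambda>k-1$ for an integer $k\geq1$, then for each $\bar F\geq1$ the parameters can be chosen such that {\bf R1}--{\bf R3} hold on $\F_\infty(\bar F)$ with $\gamma(F)=c\bar F^{1/k}(1+F)$.
\item[(ii)] If $\lambda>2K$, the parameters can be chosen such that {\bf R1}--{\bf R3} hold on $\F_K$ with $\gamma(F)=c(1+F)$.
\end{itemize}
In both cases $c$ depends only on the data.
\end{thm}

\begin{pf}
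Define
\begin{align*}
\bar e=\begin{cases}\bar y+(2k-1)\delta+(k+3)\epsilon&\text{in case (i)},\\ \bar y+(4K+1)\delta+(3K+4)\epsilon&\text{in case (ii)}.\end{cases}
\end{align*}
By the assumption on $\lambda$, there is $\epsilon\in(0,\delta]$ with $\bar e<\sigma/2$ and $\bar p+2\epsilon<\rho/2$. Next choose
\begin{align}
\mu_0>\max\Big\{&20G,\ \epsilon,\ \frac{14K\delta}{T},\ \frac{\sigma(\sigma+10\delta)}{2\epsilon},\nonumber\\
&c_W(\rho+\sigma+3\epsilon)\Big\}. \label{eq_mu0}
\end{align}
The constant $c_W$ is defined in part (e) and depends only on the data and $\epsilon$. The parameter $\Lambda$ is chosen last, in part (a) or (b).

Parts (a)--(c) concern an initial interval on which \eqref{eq_box} holds. We prove the upper bounds on $e$ and $p$; the lower bounds follow by reversing signs. Since $\bar y\geq3\delta$, every interval on which $y\geq\bar y+3\epsilon$ is active.

\medskip
(a) \emph{Velocity in case (i).} By Theorem~\ref{thm_observer}(i), there is $c'$, independent of $\Lambda$ and $\bar F$, such that every interval with $V\geq c'\sqrt{\bar F}$ is regular. Take $\Lambda=c_\Lambda\bar F^{1/(2k)}$ with $c_\Lambda\geq3$ and $c_\Lambda^k\mu_0\geq c'$.

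Let $b_j=\bar y+3\epsilon+j(2\delta+\epsilon)$. If $y(t)\leq b_{k-1}$, then $e(t)\leq\bar e$. Otherwise, let $s_0$ be the last time before $t$ with $y=b_0$; it exists by \eqref{eq_initial}. For $1\leq j\leq k-1$, let $s_j$ be the first time after $s_0$ with $y=b_j$. The interval $[s_0,t]$ is active, so \eqref{eq_push} gives
\begin{align*}
z(s_j)-z(s_{j-1})\geq2\delta+V(s_{j-1})(s_j-s_{j-1}).
\end{align*}
By \eqref{eq_mu}, $\mu(s_j)\geq\Lambda\mu(s_{j-1})$. Hence $V(s_{k-1})\geq\Lambda^k\mu_0\geq c'\sqrt{\bar F}$, and $[s_{k-1},t]$ is regular. Now \eqref{eq_regular} gives $e(t)\leq b_{k-1}+\delta+\epsilon=\bar e$.

\medskip
(b) \emph{Velocity in case (ii).} Take $\Lambda=\max\{3,4c_S,\sqrt{2\epsilon c_S}\}$. To each switching instant $t'$ of the carriage, attach the \emph{blind interval}
\begin{align*}
J(t')=\{t\geq t'\;|\;(t-t')\mu(t)<\epsilon\}.
\end{align*}
It is an interval because $\mu$ is nondecreasing, and its length is at most $\epsilon/\mu_0\leq T/2$. By Theorem~\ref{thm_observer}(ii), an interval whose interior avoids all blind intervals is regular. If an active interval $[s_1,s_2]$ lies in the closure of a blind interval, then $\mu(s_2)(s_2-s_1)\leq\epsilon$. So \eqref{eq_zeta} and \eqref{eq_push} give
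\begin{align}
e(s_2)-e(s_1)\leq4\delta+2\epsilon-\mu_0(s_2-s_1). \label{eq_blind}
\end{align}

Suppose $e(t)>\bar y+\delta+3\epsilon$, and let $s$ be the last earlier time with equality. Then $[s,t]$ is active. Let $n_b$ blind intervals meet it. Their switching instants lie in $[s-T/2,t]$, so
\begin{align*}
n_b\leq K\Big\lceil\frac{t-s}{T}+\frac12\Big\rceil\leq K+\frac{2K(t-s)}{T}.
\end{align*}
Removing from a blind interval all those that start earlier leaves an interval, possibly empty. Thus $[s,t]$ splits into at most $n_b$ intervals covered by \eqref{eq_blind} and at most $n_b+1$ covered by \eqref{eq_regular}. Summing, and using $\mu_0\geq14K\delta/T$, we obtain
\begin{align*}
e(t)-e(s)&\leq n_b(4\delta+3\epsilon)+\epsilon-\mu_0(t-s)\\
&\leq K(4\delta+3\epsilon)+\epsilon.
\end{align*}
Hence $e(t)\leq\bar e$.

\medskip
(c) \emph{Position.} For $l\geq0$, let $I_l$ be the interval on which $2^l\mu_0\leq\mu<2^{l+1}\mu_0$. If $[s,t]\subset I_l$ is active, then \eqref{eq_z}, \eqref{eq_push} and $\Lambda\geq3$ give
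\begin{align}
y(t)-y(s)\leq2\delta+\epsilon-2^l\mu_0(t-s). \label{eq_epoch}
\end{align}
Consider an interval $I$ that starts with $p=\bar p+\epsilon$ and on which $p\geq\bar p+\epsilon$. On $I$ we have $\vartheta=\bar\vartheta$, so being active means $y\geq-3\delta-\epsilon$.

Let $t\in I\cap I_l$ satisfy $e(t)>0$, so that $y(t)>-\delta$. Let $s_l$ be the left endpoint of $I\cap I_l$. If $y=-3\delta-\epsilon$ somewhere in $[s_l,t]$, then \eqref{eq_epoch}, applied from the last such time, gives $y(t)\leq-\delta$. This is impossible, so $[s_l,t]$ is active. Now \eqref{eq_epoch} and \eqref{eq_box} give
\begin{align*}
2^l\mu_0(t-s_l)\leq\sigma/2+5\delta.
\end{align*}
Summing over $l$, the part of $I$ where $e>0$ has measure at most $(\sigma+10\delta)/\mu_0$. By \eqref{eq_box} and \eqref{eq_mu0}, $p$ rises by at most $\epsilon$ on $I$. Therefore $p\leq\bar p+2\epsilon$.

\medskip
(d) \emph{Requirements {\bf R1} and {\bf R2}.} By parts (a)--(c), no carriage reaches the boundary of \eqref{eq_box}. By Theorem~\ref{thm_observer}(i), \eqref{eq_betabound} and the bounds on $d$ and $\Xi$, all states and $\mu$ stay bounded. So the solution is global and \eqref{eq_constraints} holds. The same estimates in \eqref{eq_u} give $|u|\leq c''\Lambda^2(1+F)$, with $c''$ depending only on the data. This is the stated peak bound in both cases.

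\medskip
(e) \emph{Requirement {\bf R3}.} Write $\|x\|=\limsup_{t\to\infty}|x(t)|$. We use the following fact, which follows from the sign of $\dot x$. For a constant $k_0>0$,
\begin{align}
\dot x=-k_0\sat(x/\epsilon)+w,\ \|w\|<k_0\ \Rightarrow\ \|x\|\leq\frac{\epsilon\|w\|}{k_0}. \label{eq_fact}
\end{align}
Let $W=\max_\nu(\|p_\nu\|+\|e_\nu\|)\leq(\rho+\sigma)/2$. Under the hypotheses of {\bf R3}, $\psi\to0$ by \eqref{eq_free}. By \eqref{eq_g}, $\|\chi\|$ is at most $W$ times a constant depending only on the data. The monotone signals $h$ and $V$ have finite positive limits $h_\infty$ and $V_\infty\geq3\mu_0$.

From \eqref{eq_mu} and \eqref{eq_error},
\begin{align*}
h_\infty\dot q(t)=\frac1{h_\infty}\int_{t-h_\infty}^t(\chi-q)\,ds+o(1).
\end{align*}
So $h_\infty\|\dot q\|\leq\|\chi\|+\|q\|$, and
\begin{align*}
\|q\|\leq\|h_\infty\dot q+q\|\leq\|\chi\|+h_\infty\|\dot q\|/2.
\end{align*}
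It follows that $\|q\|\leq3\|\chi\|$.

Put $\xi=e+\bar\vartheta\sat(p/\epsilon)$ and $\Delta=\dot\xi+\beta$. By \eqref{eq_error},
\begin{align*}
\|\Delta\|\leq4\|\chi\|+\bar\vartheta\|e\|/\epsilon\leq c_WW,
\end{align*}
where $c_W$ depends only on the data and $\epsilon$. By \eqref{eq_mu0}, $3\|\Delta\|<V_\infty$. With $\Sigma=\sat(\xi/\epsilon)$, \eqref{eq_beta} reads
\begin{align*}
\dot\beta=(2V_\infty/\epsilon)(V_\infty\Sigma-\beta)+o(1).
\end{align*}
Hence $\|\beta\|\leq V_\infty\|\Sigma\|$. Since $|\dot\Sigma|\leq|\dot\xi|/\epsilon$, the difference $\tilde\beta=\beta-V_\infty\Sigma$ satisfies
\begin{align*}
\|\tilde\beta\|\leq\|\dot\xi\|/2\leq(V_\infty\|\Sigma\|+\|\Delta\|)/2.
\end{align*}
In particular, $\|\Delta-\tilde\beta\|<V_\infty$. Apply \eqref{eq_fact} to $\dot\xi=-V_\infty\Sigma+\Delta-\tilde\beta$, and use $\epsilon\|\Sigma\|\leq\|\xi\|$. This gives
\begin{align*}
\|\xi\|\leq3\epsilon\|\Delta\|/V_\infty\leq\epsilon c_WW/\mu_0<\epsilon.
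\end{align*}
Finally, \eqref{eq_fact} applied to $\dot p=-\bar\vartheta\sat(p/\epsilon)+\xi$ gives $\|p\|\leq\epsilon\|\xi\|/\bar\vartheta\leq\|\xi\|$, and hence $\|e\|\leq2\|\xi\|$. These bounds hold for every carriage, so $W\leq3\epsilon c_WW/\mu_0$. By \eqref{eq_mu0}, $W=0$.
\end{pf}

\begin{cor}\label{cor_main}
Consider the system \eqref{eq_meas}--\eqref{eq_sys} under \eqref{eq_standing}.
\begin{itemize}
\item[(i)] Some controller achieves {\bf R1} and {\bf R2} on $\F_K$ if and only if
\begin{align}
\sigma>2\bar y+(8K+2)\delta. \label{eq_threshold}
\end{align}
In that case {\bf R3} can be achieved as well, and $\kappa_K(\bar F)$ is bounded in $\bar F$.
\item[(ii)] Let $\lambda>0$ not be an integer. Then $\kappa_\infty(\bar F)$ is of exact order $\bar F^{1/\lceil\lambda\rceil}$ as $\bar F\to\infty$. If $\lambda<2K$, so is $\kappa_K(\bar F)$.
\end{itemize}
\end{cor}

\begin{pf}
Inequality \eqref{eq_threshold} means $\lambda>2K$, so (i) follows from Theorems~\ref{thm_lower}(ii) and~\ref{thm_upper}(ii). For (ii), use Theorems~\ref{thm_lower}(i) and~\ref{thm_upper}(i) with $k=\lceil\lambda\rceil$, and note that $\kappa_{K'}\leq\kappa_\infty$ for every $K'$.
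\end{pf}

\begin{remark}
The threshold \eqref{eq_threshold} does not involve the masses, the couplers, the fault frequencies, the window $T$ or the number of trains. It grows without bound in $K$. Hence no margin suffices for {\bf R1} and {\bf R2} on $\F_\infty$, however small $\delta$ is. In this sense structural information on the faults, such as that used in \cite{zhang2022}, is necessary.
\end{remark}

\begin{remark}
Each carriage uses only its own two measurements and the reference, and stores the history of the scalar $z$. In \cite{zhang2022}, only the leading carriage receives the reference, but the current inputs are relayed along all trains without delay. The same links can relay the reference.
\end{remark}

\section{Numerical Example}\label{sec_example}

We evaluate Corollary~\ref{cor_main} for the bound $\sigma=50\,{\rm m/s}$ used in \cite{zhang2022}, with $\bar y=3\delta$. The numbers come from the formulas; no simulation is involved.

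Condition \eqref{eq_threshold} becomes $\delta<6.25/(K+1)\,{\rm m/s}$. In the fault schedule of that paper, the switchings of each carriage are at least $100\,{\rm s}$ apart, which corresponds to $K=1$ for $T<100\,{\rm s}$. The admissible speedometer errors for this class are $\delta<3.125\,{\rm m/s}$. If four arbitrary switchings may fall in one window, they are $\delta<1.25\,{\rm m/s}$. Table~\ref{tab_gain} lists the growth of the least gain on both sides of these values.

\begin{table}[t]
\begin{center}
\caption{Order of the least gain as $\bar F\to\infty$}\label{tab_gain}
\begin{tabular}{llllll}
\hline
$\delta$ (m/s) & $\lambda$ & $K=1$ & $K=2$ & $K=4$ & No model\\
\hline
1 & $21/2$ & $O(1)$ & $O(1)$ & $O(1)$ & $\bar F^{1/11}$\\
2 & $17/4$ & $O(1)$ & $O(1)$ & $\bar F^{1/5}$ & $\bar F^{1/5}$\\
3 & $13/6$ & $O(1)$ & $\bar F^{1/3}$ & $\bar F^{1/3}$ & $\bar F^{1/3}$\\
4 & $9/8$ & $\bar F^{1/2}$ & $\bar F^{1/2}$ & $\bar F^{1/2}$ & $\bar F^{1/2}$\\
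\hline
\end{tabular}
\end{center}
\end{table}

The faults of Section~\ref{sec_lower} are very large and act on very short time scales. They delimit what a guarantee for all amplitudes can promise, and are not meant to describe normal operation.

\section{Conclusion}\label{sec_conclusion}

For third-order multi-carriage trains with bounded sensor noise and initial conditions satisfying \eqref{eq_initial} and \eqref{eq_standing}, we have found the exact velocity margin needed to tolerate intermittent faults of unknown amplitude with a peak bound on the input. Each switching in a window costs each carriage four times the speedometer error. Above the threshold, a decentralized controller keeps both constraints with a linear input bound. At positive non-integer margins $\lambda$ below it, the fault model does not improve the order of the gain. We have not determined the growth of the gain at integer margins $\lambda\leq2K$, or the exact threshold for $\bar y<3\delta$.

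\end{document}
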